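\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\UpDown}{\texttt{UpDown}}
\newcommand{\ReLU}{\texttt{ReLU}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\title{A Fixed Number of Particles Makes\\ the Shooting Formulation Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shooting formulation of Vialard, Kwitt, Wei and Niethammer, the weights of a continuous-depth network are generated by $K$ Hamiltonian particles, whose initial conditions are trained. The universality theorem known for their \UpDown\ model covers only flows, lets the hidden dimension grow with the accuracy, and is proved with freely chosen time-dependent weights. We remove these three restrictions together. For the \ReLU\ activation and $d\ge2$, the shooting model with inflation factor one and $K=5d+7$ particles approximates every continuous map from a compact subset of $\R^d$ to $\R^d$, uniformly and to any accuracy. The number of parameters is therefore independent of both the target and the accuracy. At least $d/2$ particles are necessary at any width, so this count is optimal up to a constant factor. With one more hidden coordinate, and for every $d\ge1$, the model follows any continuous path of maps starting at the identity, uniformly in time and space.
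\end{abstract}

\section{Introduction}

A neural ODE \cite{chen} with time-dependent weights has an infinite-dimensional parameter. Vialard et al.~\cite{vkwn} proposed to keep only those weight trajectories that solve the optimality equations of a regularized control problem for $K$ particles. Such a trajectory is determined by finitely many initial positions and momenta. To make the equations explicit, they introduced the \UpDown\ model
\begin{equation}\label{eq:updown}
\dot x=\theta_1(t)\sigma(v)+b_1(t),\qquad
\dot v=\theta_2(t)x+\theta_3(t)\sigma(v)+b_2(t),\qquad v(0)=g(x(0)).
\end{equation}
Here $x\in\R^d$, $v\in\R^m$, the map $g$ is affine, and $\sigma$ acts on each coordinate. They take $m=\alpha d$ and call the integer $\alpha\ge1$ the \emph{inflation factor}.

Their main theorem \cite[Theorem~1]{vkwn} states that \eqref{eq:updown} approximates, uniformly on a compact set, the time-$T$ flow of any vector field that is continuous in time and Lipschitz in space. In the proof, $\alpha$ grows as the error decreases. They ask whether $\alpha=1$ suffices and whether maps other than flows can be reached. They also assert that universality carries over to shooting. Their proof, however, chooses the weights freely and gives no number of particles.

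This last point is where shooting differs from other parameterizations. Once $m$ and $K$ are fixed, the available weights form a finite-dimensional family of solutions of one autonomous system. There are no further layers or switching times to add. One might therefore expect that $m$ or $K$ must tend to infinity as the error tends to zero. \emph{We show that neither has to grow.}

The \textbf{contributions} of this paper are:
1) universality of the \ReLU\ shooting model for all continuous maps with $\alpha=1$ and $5d+7$ particles when $d\ge2$, and with $\alpha=2$ and $14$ particles when $d=1$;
2) uniform approximation of whole trajectories with $d+1$ hidden coordinates and $5d+9$ particles;
3) a lower bound of $d/2$ particles, for every activation and width;
4) universality with $\alpha=1$ in all dimensions for the usual smooth activations, in this case without a bound on $K$.

\section{Related work}

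The closest results concern narrow flows with free weights, and universal families with finitely many parameters.

\textbf{Narrow flows with free weights.}
Neural ODEs are universal in $L^p$ without extra dimensions when $d\ge2$ \cite{lls,rz}, while uniform approximation calls for augmentation \cite{dupont}. For maps from $\R^d$ to $\R^d$, Tabuada and Gharesifard \cite{tg} use $2d+1$ state variables. Aizawa et al.~\cite{akm} use $2d$, and so do Zhou et al.~\cite{zzy}, with one neuron per residual block. Chu and Weinkove \cite{cw} give a topological obstruction below $2d$ for $d\in\{2,3,4,7,8\}$. Ruiz-Balet et al.~\cite{raz} track whole trajectories, in $L^2$ with respect to the input, using $2d$ memory variables and a preparatory time interval. None of these upper bounds limits the number of parameters independently of the accuracy. We reach the same state dimension $2d$ with a fixed number of parameters, and we track uniformly with $d+1$ hidden variables. Moving a single neuron while accumulating its output, our first step, is a known device; see \cite{akm,kl}.

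\textbf{Universality with finitely many parameters.}
Finite-parameter universal formulae and differential equations were constructed by Boshernitzan \cite{bosh} and by Bournez and Pouly \cite{bp}. Networks of fixed size are universal for specially chosen activations \cite{yarotsky,zsy}. From this literature we borrow the use of Kronecker's theorem to store a long table in one frequency. In discrete time, iterating a \ReLU\ network of fixed size also gives arbitrary accuracy \cite{zlz,ahb}. These works can design the activation, the equation or the iterated map for the purpose. Here the activation is the \ReLU\ and the evolution of the weights is dictated by the optimality equations. Our task is to find a decoding mechanism inside that given Hamiltonian system.

\textbf{Shooting and optimal control.}
Particle shooting comes from computational anatomy \cite{mty}; its sub-Riemannian version is studied in \cite{at}. Scagliotti \cite{scag} approximates diffeomorphisms by minimizing a regularized loss on growing finite samples, and our result for smooth activations uses the same idea. We also use two classical tools: chattering approximation of relaxed controls \cite{warga}, and reduction of a particle system to its moments, in the manner of Lie--Poisson reduction \cite{mr}. We know of no earlier universality theorem for particle shooting with a bounded number of particles.

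\section{Universality of the shooting formulation}

All norms are Euclidean or Frobenius norms. We use the penalty $\frac12\int\|\theta\|^2\ud t$ on $\theta=(\theta_1,b_1,\theta_2,\theta_3,b_2)$ and allow any hidden dimension $m$.

\textbf{Shooting equations.}
Particle $j$ has a position $(x_j,v_j)$ and a momentum $(p_j,r_j)$, both in $\R^d\times\R^m$. For the model \eqref{eq:updown}, the Hamiltonian equations of \cite[\S3]{vkwn} read
\begin{equation}\label{eq:ham}
\begin{aligned}
\dot x_j&=\theta_1\sigma(v_j)+b_1, &\qquad \dot p_j&=-\theta_2^\top r_j,\\
\dot v_j&=\theta_2x_j+\theta_3\sigma(v_j)+b_2, &\qquad \dot r_j&=-D_j(\theta_1^\top p_j+\theta_3^\top r_j),
\end{aligned}
\end{equation}
where $D_j=\diag\sigma'(v_j)$ and, with sums over $j=1,\dots,K$,
\begin{equation}\label{eq:weights}
\begin{gathered}
\theta_1=\sum p_j\sigma(v_j)^\top,\qquad \theta_2=\sum r_jx_j^\top,\qquad \theta_3=\sum r_j\sigma(v_j)^\top,\\
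b_1=\sum p_j,\qquad b_2=\sum r_j .
\end{gathered}
\end{equation}
A solution is an absolutely continuous curve satisfying these equations almost everywhere. For the \ReLU\ we set $\sigma'=1_{(0,\infty)}$. Dividing all momenta by $T$ stretches time by the factor $T$, so we work on $[0,1]$.

A \emph{shooting network with $K$ particles} consists of an affine map $g$ and initial conditions for which \eqref{eq:ham}--\eqref{eq:weights} has exactly one solution on $[0,1]$. We insist on uniqueness because $\sigma'$ may be discontinuous, and a choice among solutions could hide further parameters. We write $X(t,x)$ for the first component of the solution of \eqref{eq:updown} with input $x$.

\subsection{A fixed number of particles}

The following theorem is proved in Appendices~\ref{app:neuron}--\ref{app:particles}.

\begin{theorem}\label{thm:main}
Let $\sigma$ be the \ReLU, let $C\subset\R^d$ be compact, let $\varepsilon>0$, and let
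\[
m\ge\max(d,2),\qquad K=2m+3d+7 .
\]
\begin{enumerate}
\item[(a)] For any times $0<T_1<\dots<T_J\le1$ and any continuous maps $F_1,\dots,F_J:C\to\R^d$, there is a shooting network with $K$ particles such that
\[
\max_{1\le i\le J}\ \sup_{x\in C}\|X(T_i,x)-F_i(x)\|\le\varepsilon .
\]
\item[(b)] Suppose $m\ge d+1$. For any continuous $\Phi:[0,1]\times C\to\R^d$ with $\Phi(0,x)=x$, there is a shooting network with $K$ particles such that
\[
\sup_{t\in[0,1]}\ \sup_{x\in C}\|X(t,x)-\Phi(t,x)\|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

Taking $J=1$ and $F_1$ a flow map recovers \cite[Theorem~1]{vkwn}. For $d\ge2$ we may take $m=d$, that is, $\alpha=1$ and $K=5d+7$. The network then has $21d^2+29d$ real parameters, including those of $g$.

\textbf{Outline of the construction.}
The first hidden coordinate of the data serves as a neuron, and its output is accumulated in $x$. We use $2m+4$ particles to set up a few harmonic oscillators and a constant drift. One oscillator drives the remaining $3d+3$ particles back and forth across the kink of the \ReLU. At each crossing these particles emit a short pulse in $\theta_1$, which adds the current value of the neuron to $x$. The other oscillators are much faster and set the weights of the neuron. We show that the crossing times can be made rationally independent. By Kronecker's theorem, the fast frequencies can then be tuned so that each pulse finds the neuron close to any prescribed weights. Higher accuracy needs more pulses, and the same particles produce them.

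\subsection{Optimality}

The number of particles in Theorem~\ref{thm:main} has the right order in $d$, even if the targets are linear flows and the width is unlimited.

\begin{proposition}\label{prop:lower}
Let $\sigma$ be any Lipschitz activation and let $m\ge1$. Every shooting network with $K<d/2$ particles satisfies $\sup_{\|x\|\le1}\|X(1,x)-2x\|\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For the \ReLU, $d\ge2$ and $\alpha=1$, the least universal number of particles thus lies between $d/2$ and $5d+7$.

The hidden dimension $m=d$ cannot be lowered in general either. For $d\in\{2,3,4,7,8\}$, Chu and Weinkove \cite[\S3 and \S6]{cw} construct a smooth map from a compact annulus in $\R^d$ to $\R^d$ that cannot be uniformly approximated by the first $d$ components of smooth injections into $\R^{2d-1}$. If we keep the weights in \eqref{eq:updown} and mollify $\sigma$, the map $x(0)\mapsto(x(1),v(1))$ becomes a smooth injection and changes arbitrarily little. Hence $m\ge d$ is necessary in these dimensions.

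\subsection{Other activations}

If the number of particles may grow, a short argument gives $\alpha=1$ in every dimension. It is presented in Appendix~\ref{app:general}.

\begin{proposition}\label{prop:general}
Let $m=d\ge1$. Let $\sigma$ be continuous, and suppose that its distributional second derivative is a nonzero finite signed measure. Let $F:C\to\R^d$ be continuous on a compact set $C\subset\R^d$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There are an affine $g$ and piecewise constant weights with $\sup_C\|X(1,\cdot)-F\|\le\varepsilon$.
\item[(b)] If $\sigma'$ is locally Lipschitz, a shooting network with finitely many particles achieves the same bound.
\end{enumerate}
\end{proposition}

Both parts apply to $\tanh$, the sigmoid, softplus and GELU. Part (a) also applies to the \ReLU\ and the leaky \ReLU.

\section{Discussion and Conclusions}

Restricting the \ReLU\ \UpDown\ model to weights generated by $O(d)$ particles loses nothing in the uniform approximation of continuous maps. In particular, \emph{the number of particles does not bound the capacity of the model}. By Theorem~\ref{thm:main}, one fixed architecture fits arbitrary labels on any finite set of distinct inputs, to any tolerance. A distribution-free generalization bound must involve more than the parameter count, for instance the energy and the size of $g$.

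Our networks use very large and finely tuned parameters. Some growth is unavoidable, since bounds on the energy and on $g$ give a common Lipschitz constant for $X(1,\cdot)$. We make no claim that gradient descent finds these networks, or that they survive a coarse time discretization. We leave open whether a bounded number of particles suffices when $d=m=1$, whether it suffices for smooth activations, and what the best constant in $K=\Theta(d)$ is.

\section*{Broader Impact}
This work is theoretical and reports no experiments. It advises caution in reading a small parameter count as evidence that a continuous-depth model is simple.

\newpage
\appendix

\section*{Supplementary material}

Theorem~\ref{thm:main} follows from three successive approximations. In \S\ref{app:neuron} the target is replaced by a \emph{neuron path}, which has arbitrarily many parameters. In \S\ref{app:osc} the neuron path is replaced by an \emph{oscillator path}, an explicit formula with a fixed number of parameters. In \S\ref{app:particles} the oscillator path is approximated by a shooting network. Throughout these three sections $\sigma$ is the \ReLU\ and $m\ge\max(d,2)$. Propositions~\ref{prop:lower} and~\ref{prop:general} are proved in \S\ref{app:lower} and \S\ref{app:general}.

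Besides textbook analysis, we use two published results.
\begin{itemize}
\item \emph{Shallow networks} \cite{leshno}. The functions $z\mapsto\sigma(\ell\cdot z+c)$, with $\ell\in\R^k$ and $c\in\R$, span a dense subspace of the continuous functions on any compact subset of $\R^k$.
\item \emph{Kronecker's theorem} \cite[Theorem~444]{hw}. If $t_1,\dots,t_k$ are linearly independent over $\mathbb Q$, then for every $\lambda_0$ the points $(\lambda t_1,\dots,\lambda t_k)$, with real $\lambda\ge\lambda_0$, are dense in $(\R/2\pi\mathbb Z)^k$.
\end{itemize}

\section{Approximation by neuron paths}\label{app:neuron}

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Fix an injective affine map $y:\R^d\to\R^m$ with $y(C)\subset[1,2]^m$. If $m\ge d+1$, choose it with $y_2\equiv1$. For $A=(A_2,\dots,A_m)\in\R^{m-1}$, put
\[
\chi(t,A,x)=\sigma\Big(y_1(x)+\sum_{i=2}^mA_iy_i(x)+tA_2\Big).
\]
This neuron has no free bias. The term $tA_2$, which will come from a constant drift of the second hidden coordinate, makes up for it.

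\begin{lemma}\label{lem:dense}
Let $I\subset(0,1)$ be a nonempty open interval. The functions $\chi(t,A,\cdot)$, with $t\in I$ and $A\in\R^{m-1}$, span a dense subspace of the continuous functions on $C$. If $y_2\equiv1$, the same holds with any single $t\in[0,1]$ in place of $I$.
\end{lemma}

\begin{proof}
Fix $t$ and let $\mathcal V_t$ be the closed span of the functions $\chi(t,A,\cdot)$. The vector $z=y+te_2$ has positive entries on $C$. By homogeneity, $\mathcal V_t$ contains $\sigma(\ell\cdot z)$ whenever $\ell_1>0$. Taking $\ell$ with positive entries shows that $\mathcal V_t$ contains all linear functions of $z$. Since $\sigma(-s)=\sigma(s)-s$ and $\mathcal V_t$ is closed, it contains
\[
\sigma(\ell\cdot z)=y_1\,\sigma\Big(\ell_1+\sum_{i\ge2}\ell_i\,z_i/y_1\Big)\qquad\text{for every }\ell\in\R^m .
\]
By the theorem on shallow networks,
\begin{equation}\label{eq:ratios}
y_1\,h\Big(\frac{y_2+t}{y_1},\frac{y_3}{y_1},\dots,\frac{y_m}{y_1}\Big)\in\mathcal V_t\qquad\text{for every polynomial }h .
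\end{equation}
If $y_2\equiv1$, the arguments of $h$ determine $y$, hence $x$. Since $1\le y_1\le2$, the Stone--Weierstrass theorem gives the second assertion.

In general, let $h$ be a monomial. Then \eqref{eq:ratios} is a polynomial in $t$. By interpolation at finitely many points of $I$, its coefficients lie in $\sum_{t\in I}\mathcal V_t$. Up to nonzero constants, the coefficients obtained in this way are all the functions
\[
y_1\,(1/y_1)^{k_1}\prod_{i\ge2}(y_i/y_1)^{k_i},\qquad k_1,\dots,k_m\ge0 .
\]
The functions $1/y_1,y_2/y_1,\dots,y_m/y_1$ separate the points of $C$, so Stone--Weierstrass applies again.
\end{proof}

A \emph{neuron path} is a map on $[0,1]\times C$ of the form
\begin{equation}\label{eq:neuronpath}
\Psi(t,x)=x+\sum_{l=1}^L\int_0^tf_l(\tau)\,\chi(\tau,A^l,x)\ud\tau ,
\end{equation}
where $L$ is finite, $A^l\in\R^{m-1}$, and each $f_l:[0,1]\to\R^d$ is continuous.

\begin{proposition}\label{prop:neuron}
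Both parts of Theorem~\ref{thm:main} hold with a neuron path $\Psi$ in place of $X$.
\end{proposition}

\begin{proof}
(a) Put $T_0=0$ and $F_0(x)=x$. By Lemma~\ref{lem:dense}, each difference $F_i-F_{i-1}$ is within $\varepsilon/(2J)$ of a finite sum of terms $f\,\chi(\tau,A,\cdot)$, with $f\in\R^d$ and $\tau\in(T_{i-1},T_i)$. Replace each evaluation at $\tau$ by an integral against a continuous probability density supported in $(T_{i-1},T_i)$ near $\tau$. If the supports are small, the sum changes by at most $\varepsilon/(2J)$. Adding over $i$ gives the required path.

(b) Replacing $\Phi$ by a Bernstein polynomial in $t$, which preserves $\Phi(0,\cdot)$, we may assume that $\partial_t\Phi$ exists and is continuous. For each $t_0\in[0,1]$, Lemma~\ref{lem:dense} gives finitely many $f_l\in\R^d$ and $A^l$ such that
\[
\sup_{x\in C}\Big\|\partial_t\Phi(t,x)-\sum_lf_l\,\chi(t,A^l,x)\Big\|<\varepsilon
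\]
at $t=t_0$, and hence for $t$ near $t_0$. A finite partition of unity on $[0,1]$ gives this inequality for all $t$, with continuous coefficients $f_l(t)$. Now integrate in time.
\end{proof}

\section{Approximation by oscillator paths}\label{app:osc}

Let $E_1,\dots,E_d$ be the standard basis of $\R^d$ and let $E_0=-(E_1+\dots+E_d)$. For $\Delta>0$, the hat function
\[
\psi_\Delta(s)=\Delta^{-2}\big(\sigma(s+\Delta)-2\sigma(s)+\sigma(s-\Delta)\big)
\]
is a probability density supported in $[-\Delta,\Delta]$. Consider real parameters
\[
\omega,\Delta,B,G>0,\qquad |\kappa|\le1,\qquad c_0,\dots,c_d,\qquad \lambda_2\ge\omega,\qquad \lambda_i\ge\lambda_2\quad(3\le i\le m).
\]
They define a slow oscillation $a$, a pulse train $S$ and fast oscillations $w_2,\dots,w_m$:
\begin{equation}\label{eq:signals}
\begin{gathered}
a(t)=\sin\omega t-\kappa\omega t,\qquad S(t)=\pi G\sum_{\nu=0}^dE_\nu\,\psi_\Delta(a(t)-c_\nu),\\
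w_2(t)=B\lambda_2\cos\lambda_2t+\omega^{-1}\big(\cos\omega t+\kappa/2\big),\qquad
w_i(t)=B\lambda_i\cos\lambda_it\quad(i\ge3).
\end{gathered}
\end{equation}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:admissible}
|a(t)-c_\nu+k\Delta|+|\dot a(t)|>0\qquad\text{for } t\in[0,1],\ \ 0\le\nu\le d,\ \ k\in\{-1,0,1\}.
\end{equation}
An \emph{oscillator path} is a map $\Xi$ given, for admissible parameters, by
\begin{equation}\label{eq:oscpath}
\begin{aligned}
\xi(t,x)&=y_1(x)+\int_0^t\Big(\sum_{i=2}^mw_i(\tau)y_i(x)+\tau w_2(\tau)\Big)\ud\tau,\\
\Xi(t,x)&=x+\int_0^tS(\tau)\,\sigma(\xi(\tau,x))\ud\tau .
\end{aligned}
\end{equation}
Put $A(t)=(B\sin\lambda_it)_{i=2}^m$. Integration by parts gives
\[
\xi=y_1+\sum_{i\ge2}A_i(t)y_i+tA_2(t)-\frac{B(1-\cos\lambda_2t)}{\lambda_2}
+\frac1\omega\int_0^t\Big(\cos\omega\tau+\frac\kappa2\Big)(y_2+\tau)\ud\tau ,
\]
and therefore
\begin{equation}\label{eq:xi}
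|\sigma(\xi(t,x))-\chi(t,A(t),x)|\le(2B+5)/\omega\qquad\text{on }[0,1]\times C .
\end{equation}

We first show that the pulse times can be made rationally independent. This is the purpose of the parameter $\kappa$.

\begin{lemma}\label{lem:indep}
Let $n\ge1$ and $\omega=(n+\frac12)\pi$. There are parameters $(\kappa,c_0,\dots,c_d)$ arbitrarily close to zero such that each equation $a(t)=c_\nu$ has exactly $n$ solutions $t_{\nu1}<\dots<t_{\nu n}$ in $[0,1]$, and the $(d+1)n$ numbers $t_{\nu k}$ are linearly independent over $\mathbb Q$. As these parameters tend to zero, $t_{\nu k}\to k\pi/\omega$ and $|\dot a(t_{\nu k})|\to\omega$.
\end{lemma}

\begin{proof}
Put $\phi=\omega t$. The zeros of $\sin$ in $[-\pi/2,\omega]$ are $0,\pi,\dots,n\pi$; they are simple and interior. For $(\kappa,c)$ in a small open square about the origin, the equation $\sin\phi-\kappa\phi=c$ therefore has exactly $n+1$ solutions $\phi_0(\kappa,c)<\dots<\phi_n(\kappa,c)$ in this interval. They are real-analytic, and $\phi_k(0,0)=k\pi$. If $c<0$ then $\phi_0<0$. So for negative $c_\nu$ the solutions in $[0,1]$ are $t_{\nu k}=\phi_k(\kappa,c_\nu)/\omega$, $1\le k\le n$. The two limits follow.

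We claim that for every nonzero integer array $(q_{\nu k})$, the analytic function
\[
(\kappa,c_0,\dots,c_d)\longmapsto\sum_{\nu=0}^d\sum_{k=1}^nq_{\nu k}\,\phi_k(\kappa,c_\nu)
\]
is not identically zero. Its zero set then has measure zero. There are countably many arrays, so almost every choice of small parameters with all $c_\nu<0$ proves the lemma.

Suppose the function vanishes identically. Choose $\nu$ such that some $q_{\nu k}$ is nonzero, and let $l$ be the largest such $k$. Write $\sinc\phi=(\sin\phi)/\phi$ and $\phi_k(\kappa)=\phi_k(\kappa,0)$, so that $\sinc\phi_k(\kappa)=\kappa$ for $k\ge1$. At $c=0$ we have
\[
\partial_c\phi_k=\frac1{\cos\phi_k-\kappa}=\frac1{\phi_k\,\sinc'\phi_k}.
\]
Differentiating in $c_\nu$ thus gives, for all small $\kappa$,
\begin{equation}\label{eq:relation}
\sum_{k=1}^{l}\frac{q_{\nu k}}{\phi_k(\kappa)\,\sinc'\phi_k(\kappa)}=0 .
\end{equation}
The nonnegative critical points of $\sinc$ are $\phi_0^*=0$ and the solutions $\phi^*_k\in(k\pi,k\pi+\pi/2)$ of $\tan\phi=\phi$, one for each $k\ge1$. The critical values
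\[
\kappa_k=\sinc\phi_k^*=(-1)^k\big(1+(\phi_k^*)^2\big)^{-1/2}
\]
alternate in sign and strictly decrease in absolute value. The function $\phi_k(\kappa)$ is the inverse of $\sinc$ on $(\phi^*_{k-1},\phi^*_k)$. It extends analytically to the open interval $I_k$ with endpoints $\kappa_{k-1}$ and $\kappa_k$. For $k<l$, the closed segment from $0$ to $\kappa_l$ lies in $I_k$. Hence \eqref{eq:relation} holds for all $\kappa$ strictly between $0$ and $\kappa_l$. As $\kappa\to\kappa_l$, the terms with $k<l$ stay bounded. The last term is unbounded, since $\phi_l(\kappa)\to\phi_l^*$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:osc}
Every neuron path is a uniform limit of oscillator paths on $[0,1]\times C$.
\end{proposition}

\begin{proof}
Let $\Psi$ be given by \eqref{eq:neuronpath}. Write $f_l=\sum_{\nu=0}^d\gamma_{\nu l}E_\nu$ with continuous $\gamma_{\nu l}\ge0$, by taking $\gamma_{0l}=\|f_l\|$ and $\gamma_{\nu l}=f_l\cdot E_\nu+\|f_l\|$ for $\nu\ge1$. Fix $G>0$ with $\sum_{l=1}^L\gamma_{\nu l}\le G$ for all $\nu$. Add an idle neuron,
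\[
A^0=(-2,\dots,-2),\qquad \gamma_{\nu0}=G-\sum_{l=1}^L\gamma_{\nu l}.
\]
Since $y(C)\subset[1,2]^m$, we have $\chi(t,A^0,x)=0$. Fix $B\ge\max_{l,i}|A_i^l|$, and define measures $\mm_\nu=\sum_{l=0}^L\gamma_{\nu l}(t)\ud t\otimes\delta_{A^l}$ on the compact set $[0,1]\times[-B,B]^{m-1}$. Then
\begin{equation}\label{eq:measureform}
\Psi(t,x)=x+\sum_{\nu=0}^dE_\nu\int 1_{\{\tau\le t\}}\,\chi(\tau,A,x)\ud\mm_\nu(\tau,A).
\end{equation}

\emph{Choice of labels.} Cut $\{1,\dots,n\}$ into blocks of $\lfloor\sqrt n\rfloor$ consecutive integers, the last of which may be shorter. For each $\nu$, assign labels $l(\nu,k)\in\{0,\dots,L\}$ as follows: in the block starting at $k_0$, a fraction $\gamma_{\nu l}(k_0/n)/G$ of the indices, up to rounding, receives the label $l$. Rounding affects $O(\sqrt n)$ indices in total. By convergence of Riemann sums,
\begin{equation}\label{eq:chatter}
\frac Gn\sum_{k=1}^n\delta_{(k/n,\,A^{l(\nu,k)})}\longrightarrow\mm_\nu\qquad\text{weakly as }n\to\infty .
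\end{equation}

\emph{Choice of parameters.} Let $\omega=(n+\frac12)\pi$. By Lemma~\ref{lem:indep}, choose $\kappa$ and the $c_\nu$ so that the times $t_{\nu k}$ lie in $(0,1)$, are rationally independent, and satisfy
\[
|t_{\nu k}-k/n|\le1/n,\qquad \big|\,|\dot a(t_{\nu k})|-\omega\,\big|\le1 .
\]
Apply Kronecker's theorem once for each $i=2,\dots,m$. It gives $\lambda_2\ge\omega$, and then $\lambda_i\ge\lambda_2$, with
\[
\big|B\sin(\lambda_it_{\nu k})-A_i^{l(\nu,k)}\big|\le1/n\qquad\text{for all }\nu,k .
\]
Let $\mm_\nu^n$ be the image of the measure $\pi G\,\psi_\Delta(a(t)-c_\nu)\ud t$ on $[0,1]$ under $t\mapsto(t,A(t))$. A change of variables near each $t_{\nu k}$ shows that, as $\Delta\to0$, this measure converges weakly to
\begin{equation}\label{eq:atoms}
\sum_{k=1}^n\frac{\pi G}{|\dot a(t_{\nu k})|}\,\delta_{(t_{\nu k},A(t_{\nu k}))}.
\end{equation}
The function $a$ has finitely many critical values on $[0,1]$, and no $c_\nu$ is among them. So \eqref{eq:admissible} holds for small $\Delta$. Choose such a $\Delta$ for which, in addition, each $\mm^n_\nu$ is within $1/n$ of \eqref{eq:atoms} in the bounded Lipschitz metric. The atoms in \eqref{eq:atoms} have mass $(G/n)(1+O(1/n))$ and lie within $O(1/n)$ of those in \eqref{eq:chatter}. Hence $\mm^n_\nu\to\mm_\nu$ weakly.

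\emph{Convergence.} Let $\Xi_n$ be the resulting oscillator path. The masses of the $\mm_\nu^n$ are bounded. By \eqref{eq:xi}, $\Xi_n$ therefore differs by $O(1/n)$ from the right side of \eqref{eq:measureform} with $\mm_\nu^n$ in place of $\mm_\nu$. Let $(t_n,x_n)\to(t,x)$ in $[0,1]\times C$. Then $\chi(\cdot,\cdot,x_n)\to\chi(\cdot,\cdot,x)$ uniformly, and $\mm_\nu$ gives no mass to $\{\tau=t\}$. It follows that $\Xi_n(t_n,x_n)\to\Psi(t,x)$. By compactness, the convergence is uniform.
\end{proof}

\section{Realization by Hamiltonian particles}\label{app:particles}

Fix an oscillator path $\Xi$ and put $\mu=\omega^{-2}$. We construct shooting networks that depend on one further parameter $\eta\to0$. The constants in $O(\cdot)$ may depend on $d$, $m$, $C$ and the parameters of $\Xi$. They never depend on $\eta$ or on time.

Write $v=(s,u)$, where $s$ is the first coordinate and $u$ collects coordinates $2,\dots,m$. Let $\Pi=e_1e_1^\top$ and $\Pi'=\mathrm{Id}-\Pi$. For an $m\times m$ matrix $W$, let $\off(W)=W-\Pi W\Pi-\Pi'W\Pi'$.

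\subsection{A linear system that generates the oscillations}

The following system will describe $\theta_3$ and the first entry of $b_2$ to leading order.

\begin{lemma}\label{lem:linear}
There are $\bar Q\in\R^{m\times m}$, $\bar\rho\in\R^m$ and a solution $(\Theta,\beta):[0,1]\to\R^{m\times m}\times\R$ of
\begin{equation}\label{eq:linear}
\dot\Theta=\bar Q\off(\Theta^\top)-\off(\Theta^\top\bar Q)+\beta\,\bar\rho\,e_1^\top,\qquad
\dot\beta=-\bar\rho^\top\Theta e_1
\end{equation}
such that $\beta=\mu\dot a$ and $\Theta_{1i}=w_i$ for $2\le i\le m$.
\end{lemma}

\begin{proof}
Consider the $2\times3$ matrix with the orthogonal rows $\omega(1,1,-1)/\sqrt3$ and $\lambda_2(0,1,1)/\sqrt2$. Multiply it on the left by a rotation to obtain a matrix $\Lambda$ with $\Lambda_{13}=0$. The matrix $\Lambda^\top\Lambda$ has the eigenvectors
\[
(1,1,-1),\qquad(0,1,1),\qquad(1,-\tfrac12,\tfrac12),
\]
with eigenvalues $\omega^2$, $\lambda_2^2$ and $0$. Moreover, $\Lambda_{23}^2=\omega^2/3+\lambda_2^2/2<\lambda_2^2$. Set $\bar\rho=\Lambda_{11}e_1+\Lambda_{21}e_2$ and
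\[
\bar Q_{12}=\Lambda_{12},\qquad\bar Q_{22}=\Lambda_{22},\qquad\bar Q_{21}=\Lambda_{23},\qquad
\bar Q_{ii}=(\lambda_i^2-\Lambda_{23}^2)^{1/2}>0\quad(i\ge3),
\]
with all other entries of $\bar Q$ zero. For $i\ge2$, system \eqref{eq:linear} reads
\begin{align*}
\dot\beta&=-\Lambda_{11}\Theta_{11}-\Lambda_{21}\Theta_{21},&
\dot\Theta_{11}&=\Lambda_{11}\beta+\Lambda_{12}\Theta_{12},\\
\dot\Theta_{1i}&=-\bar Q_{1i}\Theta_{11}-\bar Q_{ii}\Theta_{i1},&
\dot\Theta_{i1}&=\bar\rho_i\beta+\bar Q_{ii}\Theta_{1i}-\Lambda_{23}\Theta_{2i},\\
\dot\Theta_{2i}&=\Lambda_{23}\Theta_{i1}.
\end{align*}
The other entries of $\Theta$ are constant, and we set them to zero. The system splits into independent blocks.

The vectors $Y=(\beta,\Theta_{12},-\Theta_{22})$ and $Z=(\Theta_{11},\Theta_{21})$ satisfy $\dot Y=-\Lambda^\top Z$ and $\dot Z=\Lambda Y$. With $Z(0)=0$, one solution has
\[
Y(t)=\mu\omega\cos(\omega t)\,(1,1,-1)+B\lambda_2\cos(\lambda_2t)\,(0,1,1)-\mu\kappa\omega\,(1,-\tfrac12,\tfrac12).
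\]
Its first two entries are $\mu\dot a$ and $w_2$.

For $i\ge3$, let $Y_i=(\Theta_{1i},-\Theta_{2i})$ and $\ell_i=(\bar Q_{ii},\Lambda_{23})$, so that $\|\ell_i\|=\lambda_i$. Then $\dot Y_i=-\Theta_{i1}\ell_i$ and $\dot\Theta_{i1}=\ell_i\cdot Y_i$. With $\Theta_{i1}(0)=0$, one solution has $Y_i(t)=(B\lambda_i/\bar Q_{ii})\cos(\lambda_it)\,\ell_i$. Its first entry is $w_i$.
\end{proof}

\subsection{Initial conditions and moment equations}

Let $M=\eta^{-4}$ and $\one=(1,\dots,1)\in\R^m$. Every particle starts with $x_j=0$. The first $2m+4$ particles start with $p_j=0$ and form four groups.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\toprule
Group & $v_j(0)$ & $r_j(0)$ & $D_j(0)$\\
\midrule
I & $M\one+e_i\quad(1\le i\le m)$ & $(\bar Q+\eta\Theta(0))e_i$ & $\mathrm{Id}$\\
  & $M\one$ & $-(\bar Q+\eta\Theta(0))\one$ & $\mathrm{Id}$\\
\midrule
II & $M(\one-2e_1)+e_i\quad(2\le i\le m)$ & $-\bar Qe_i$ & $\Pi'$\\
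   & $M(\one-2e_1)$ & $\bar Q\Pi'\one$ & $\Pi'$\\
\midrule
III & $e_1-M\Pi'\one$ & $2\bar\rho+\bar Qe_1$ & $\Pi$\\
    & $2e_1-M\Pi'\one$ & $-\bar\rho-\bar Qe_1$ & $\Pi$\\
\midrule
IV & $-M\one$ & $\eta^{-3}e_2+\eta\beta(0)e_1-\bar\rho$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

The other $3(d+1)$ particles are the \emph{pulse particles}. They are indexed by $j=(\nu,k)$, with $0\le\nu\le d$ and $k\in\{-1,0,1\}$. With $h_{\pm1}=1$ and $h_0=-2$, they start at
\begin{equation}\label{eq:pulseinit}
v_j(0)=\eta\mu(k\Delta-c_\nu)e_1-M\Pi'\one,\qquad
p_j(0)=\eta\,\frac{\pi G\,h_k}{\mu\Delta^2}\,E_\nu,\qquad r_j(0)=0 .
\end{equation}
In total there are $(m+1)+m+2+1+3(d+1)=2m+3d+7$ particles.

We regard each pulse particle as a group of its own. The \emph{moments} of a group are the following sums over its members:
\begin{gather*}
P=\sum p_j,\qquad N=\sum p_jx_j^\top,\qquad U=\sum p_j\sigma(v_j)^\top,\\
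\rho=\sum r_j,\qquad V=\sum r_jx_j^\top,\qquad Q=\sum r_j\sigma(v_j)^\top .
\end{gather*}
By \eqref{eq:weights}, summing $P,\rho,U,V,Q$ over all groups gives $b_1,b_2,\theta_1,\theta_2,\theta_3$, respectively. We have $\frac{\mathrm d}{\mathrm dt}\sigma(v_j)=D_j\dot v_j$ almost everywhere. As long as the members of a group share one matrix $D=D_j$, which may depend on time, \eqref{eq:ham} gives the exact equations
\begin{equation}\label{eq:moments}
\begin{aligned}
\dot P&=-\theta_2^\top\rho,\\
\dot\rho&=-D(\theta_1^\top P+\theta_3^\top\rho),\\
\dot N&=-\theta_2^\top V+U\theta_1^\top+Pb_1^\top,\\
\dot U&=-\theta_2^\top Q+(N\theta_2^\top+U\theta_3^\top+Pb_2^\top)D,\\
\dot V&=-D(\theta_1^\top N+\theta_3^\top V)+Q\theta_1^\top+\rho\,b_1^\top,\\
\dot Q&=-D(\theta_1^\top U+\theta_3^\top Q)+(V\theta_2^\top+Q\theta_3^\top+\rho\,b_2^\top)D .
\end{aligned}
\end{equation}
In groups I--III the moments $P,N,U,V$ vanish at time zero, and
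\begin{equation}\label{eq:initmoments}
(Q(0),\rho(0))=
\begin{cases}
(\bar Q+\eta\Theta(0),\,0)&\text{in group I},\\
(-\bar Q\Pi',\,0)&\text{in group II},\\
(-\bar Q\Pi,\,\bar\rho)&\text{in group III}.
\end{cases}
\end{equation}
The large number $M$ appears in neither \eqref{eq:moments} nor \eqref{eq:initmoments}. Its only role is to keep the particles in their orthants.

Put $b=b_2-\eta^{-3}e_2$. The initial weights are
\begin{equation}\label{eq:initweights}
\theta_3(0)=\eta\Theta(0),\quad b(0)=\eta\beta(0)e_1,\quad\theta_1(0)=\eta^2S(0)e_1^\top,\quad\theta_2(0)=0,\quad b_1(0)=0 .
\end{equation}

\subsection{The weights generated by the particles}

\begin{lemma}\label{lem:weights}
For all small $\eta>0$, these initial conditions give exactly one solution of \eqref{eq:ham}--\eqref{eq:weights} on $[0,1]$. Uniformly on $[0,1]$,
\begin{equation}\label{eq:asymptotics}
\begin{aligned}
\theta_3&=\eta\Theta+O(\eta^2),&\qquad b&=\eta\beta e_1+O(\eta^2),\\
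\theta_1e_1&=\eta^2S+O(\eta^3),&\qquad \theta_1\Pi'&=O(\eta^4),\\
\theta_2&=O(\eta^3),&\qquad b_1&=O(\eta^3).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $C_0=1+\max_{[0,1]}(\|\Theta\|+|\beta|)$. In Steps 1--5 we consider a solution on an interval $[0,t_*)$, with $t_*\le1$, that satisfies two hypotheses.
\begin{itemize}
\item[(H1)] $\|\theta_3\|+\|b\|\le C_0\eta$, $\ \|\theta_1\|\le\eta$, and $\|\theta_2\|+\|b_1\|\le\eta^2$.
\item[(H2)] No coordinate of any $v_j$ vanishes, except possibly the first coordinate $s_j$ of a pulse particle.
\end{itemize}
We prove \eqref{eq:asymptotics} on this interval, with constants independent of $t_*$. Step 6 removes the hypotheses. Gr\"onwall's inequality is used throughout.

By (H2), $D$ is constant in each of the groups I--IV, and $D\in\{0,\Pi\}$ for each pulse particle. In group IV we have $D=0$ and $U=Q=0$.

\medskip
\emph{Step 1: groups I--III.}
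The pair $(P,\rho)$ solves a homogeneous linear system with coefficients $O(\eta)$. Hence $P$ and $\rho$ vanish identically in groups I and II. In group III we get $\rho=\bar\rho+O(\eta)$, and then $P=O(\eta^2)$ from $\dot P=-\theta_2^\top\rho$.

Every group thus satisfies either $P=0$ and $\rho=0$, or $De_2=0$. Consequently, \emph{$b_2$ may be replaced by $b$ in \eqref{eq:moments}}.

In groups I--III, $(N,U,V,Q)$ now solves a linear system with coefficients $O(\eta)$ and source $O(\eta)$. So
\begin{equation}\label{eq:step1}
Q=Q(0)+O(\eta),\qquad N,U,V=O(\eta).
\end{equation}
The equation for $U$ becomes $\dot U=U\theta_3^\top D+O(\eta^2)$, which gives $U=O(\eta^2)$.

\medskip
\emph{Step 2: pulse particles.}
The momentum $(p_j,r_j)$ starts at $O(\eta)$ and solves a homogeneous linear system with coefficients $O(\eta)$. It therefore stays $O(\eta)$. Since $u_j$ has negative entries,
\begin{equation}\label{eq:closed}
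\dot x_j=\theta_1e_1\,\sigma(s_j)+b_1,\qquad
\dot s_j=e_1^\top\big(\theta_2x_j+\theta_3e_1\,\sigma(s_j)+b\big).
\end{equation}
Hence $x_j,s_j=O(\eta)$, and the moments $N,U,V,Q$ of a pulse particle are $O(\eta^2)$. Summing $U$ over all groups gives
\begin{equation}\label{eq:step2}
\theta_1=O(\eta^2).
\end{equation}
For a pulse particle it follows that $\dot r_j=-D_j\theta_3^\top r_j+O(\eta^3)$. Since $r_j(0)=0$, we get $r_j=O(\eta^3)$ and $p_j=p_j(0)+O(\eta^5)$. In groups I--III it follows that $\dot V=-D\theta_3^\top V+O(\eta^2)$, so $V=O(\eta^2)$.

\medskip
\emph{Step 3: the small weights.}
Sum the equations for $V$ and for $P$ over all groups:
\[
\dot\theta_2=b_2b_1^\top+\theta_3\theta_1^\top-\sum_{\text{groups}}D(\theta_1^\top N+\theta_3^\top V),\qquad
\dot b_1=-\theta_2^\top b_2 .
\]
Group IV does not contribute to the displayed sum. All other groups have $N=O(\eta)$ and $V=O(\eta^2)$. Thus $\dot\theta_2=b_2b_1^\top+O(\eta^3)$. Although $b_2$ is of order $\eta^{-3}$, it cancels from the derivative of the squared norm:
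\[
\frac12\frac{\mathrm d}{\mathrm dt}\big(\|\theta_2\|^2+\|b_1\|^2\big)
=b_2^\top\theta_2b_1-b_1^\top\theta_2^\top b_2+O(\eta^3)\|\theta_2\|
=O(\eta^3)\|\theta_2\| .
\]
Both $\theta_2$ and $b_1$ vanish initially, so both are $O(\eta^3)$.

In groups I--III we now have $\dot U=U\theta_3^\top D+O(\eta^3)$, and hence $U=O(\eta^3)$. Sum the equation for $U$ over all groups and multiply on the right by $\Pi'$. Since $D\Pi'=0$ outside groups I and II, where $P=0$,
\[
\dot\theta_1\Pi'=-\theta_2^\top\theta_3\Pi'+\sum_{\mathrm{I,\,II}}(N\theta_2^\top+U\theta_3^\top)\Pi'=O(\eta^4).
\]
By \eqref{eq:initweights}, $\theta_1\Pi'=O(\eta^4)$.

\medskip
\emph{Step 4: the oscillations and the pulses.}
Sum the equations for $Q$ and for $\rho$ over all groups. Group IV contributes nothing, and the pulse particles contribute $O(\eta^3)$. In groups I--III, replacing $Q$ and $\rho$ by their initial values costs $O(\eta^2)$. The term $\eta\Theta(0)$ in \eqref{eq:initmoments} also contributes $O(\eta^2)$. We obtain
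\begin{align*}
\dot\theta_3&=\bar Q\big(\theta_3^\top-\Pi'\theta_3^\top\Pi'-\Pi\theta_3^\top\Pi\big)
-\big(\theta_3^\top\bar Q-\Pi'\theta_3^\top\bar Q\Pi'-\Pi\theta_3^\top\bar Q\Pi\big)
+\bar\rho\,b^\top\Pi+O(\eta^2),\\
\dot b&=-\Pi\theta_3^\top\bar\rho+O(\eta^2).
\end{align*}
So $\Pi'b=O(\eta^2)$, and $(\theta_3/\eta,\,e_1^\top b/\eta)$ solves \eqref{eq:linear} with an error $O(\eta)$. By \eqref{eq:initweights}, its initial value is $(\Theta(0),\beta(0))$. This proves the first line of \eqref{eq:asymptotics}.

Recall that $\beta=\mu\dot a$ and $a(0)=0$. For the pulse particle $j=(\nu,k)$, \eqref{eq:closed} and \eqref{eq:pulseinit} give
\begin{equation}\label{eq:sj}
\dot s_j=\eta\mu\,\dot a+O(\eta^2),\qquad s_j=\eta\mu\,(a-c_\nu+k\Delta)+O(\eta^2).
\end{equation}
Groups I--IV contribute $O(\eta^3)$ to $\theta_1$. Since $\sigma$ is Lipschitz and positively homogeneous,
\[
\theta_1e_1=\eta^2\,\frac{\pi G}{\Delta^2}\sum_{\nu,k}h_k\,\sigma(a-c_\nu+k\Delta)\,E_\nu+O(\eta^3)=\eta^2S+O(\eta^3).
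\]
All of \eqref{eq:asymptotics} is now proved on $[0,t_*)$.

\medskip
\emph{Step 5: distance from the kinks.}
Every position starts at $O(M)$ and has velocity $O(\eta)\|(x_j,v_j)\|+O(\eta^{-3})$. It therefore moves by $O(\eta M)$. A coordinate that starts at $\pm M+O(1)$ keeps absolute value at least $M/2$. The particles of group III satisfy \eqref{eq:closed}, so their coordinates $s_j$ move by $O(\eta)$ and stay above $1/2$. For the pulse particles, \eqref{eq:admissible}, compactness and \eqref{eq:sj} give a constant $c>0$ with
\begin{equation}\label{eq:transversal}
|s_j|+|\dot s_j|\ge c\eta .
\end{equation}

\medskip
\emph{Step 6: existence and uniqueness.}
By \eqref{eq:ham}--\eqref{eq:weights}, each velocity $\dot v_j$ is a continuous function of the state of the ensemble. Call a state \emph{regular} if every vanishing coordinate of every $v_j$ has nonzero velocity. This is an open condition.

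Along any solution issued from a regular state, each coordinate of each $v_j$ has a fixed nonzero sign for small positive times, and the state determines this sign. The solution therefore solves the polynomial system obtained by freezing these signs. Conversely, the local solution of that polynomial system has these signs, so it solves \eqref{eq:ham}--\eqref{eq:weights}. We thus have local forward existence and uniqueness from every regular state.

For small $\eta$, the initial state is regular by \eqref{eq:admissible}. It satisfies (H2), and by \eqref{eq:initweights} it satisfies (H1) strictly. Let $t_*\in(0,1]$ be the supremum of the times up to which there is a solution consisting of regular states and satisfying (H1) and (H2). By local uniqueness, these solutions define a single solution on $[0,t_*)$. For fixed $\eta$ its positions and momenta are bounded, so it is Lipschitz and has a limit at $t_*$. By \eqref{eq:asymptotics} and Step 5, for small $\eta$ the limit is regular, satisfies (H2), and satisfies (H1) strictly. If $t_*<1$ we could continue the solution, contradicting the definition of $t_*$.

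Hence the solution exists on $[0,1]$, satisfies \eqref{eq:asymptotics}, and consists of regular states. By local uniqueness, no other solution can branch off from it.
\end{proof}

By \eqref{eq:transversal}, the particles meet the kink at only finitely many times. The value chosen for $\sigma'(0)$ therefore plays no role.

\subsection{The evolution of the data}

\begin{proposition}\label{prop:particles}
Every oscillator path is a uniform limit, on $[0,1]\times C$, of maps $X$ given by shooting networks with $2m+3d+7$ particles.
\end{proposition}

\begin{proof}
Use the particles above and the affine map
\[
g(x)=\big(\eta^{-2}y_1(x),\ \eta^{-3}y_2(x),\ \dots,\ \eta^{-3}y_m(x)\big).
\]
Let $(X,s,u)$ solve \eqref{eq:updown} with input $x\in C$. Put $\tilde s=\eta^2s$ and $\tilde u=\eta^3u$, so that $(\tilde s,\tilde u)(0)=y(x)$. Substitute \eqref{eq:asymptotics} and use $\Theta_{1i}=w_i$ and the homogeneity of $\sigma$. Viewing $e_2$ as a vector with coordinates indexed by $2,\dots,m$, we find
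\[
\dot X=S\,\sigma(\tilde s)+\mathcal R_1,\qquad
\dot{\tilde s}=\sum_{i\ge2}w_i\,\sigma(\tilde u_i)+\mathcal R_2,\qquad
\dot{\tilde u}=e_2+\mathcal R_3,
\]
where each remainder is $O(\eta)(1+\|X\|+|\tilde s|+\|\tilde u\|)$. For $\mathcal R_1$ this uses $\theta_1\Pi'=O(\eta^4)$, because that matrix acts on coordinates of size $\eta^{-3}\|\tilde u\|$.

Without the remainders, the system is globally Lipschitz and independent of $\eta$. Its solution has $\tilde u=(y_2+t,y_3,\dots,y_m)$, whose entries are positive. By \eqref{eq:oscpath}, its other components are $\xi$ and $\Xi$. Gr\"onwall's inequality now gives $\sup_{[0,1]\times C}\|X-\Xi\|=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Propositions~\ref{prop:neuron}, \ref{prop:osc} and~\ref{prop:particles}, in this order, each with accuracy $\varepsilon/3$.
\end{proof}

\section{The lower bound on the number of particles}\label{app:lower}

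\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Since $2K<d$, some unit vector $e\in\R^d$ is orthogonal to all $x_j(0)$ and $p_j(0)$. By \eqref{eq:ham}--\eqref{eq:weights},
\[
\frac{\mathrm d}{\mathrm dt}(e\cdot x_j)=\sum_l\big(1+\sigma(v_l)\cdot\sigma(v_j)\big)(e\cdot p_l),\qquad
\frac{\mathrm d}{\mathrm dt}(e\cdot p_j)=-\sum_l(r_l\cdot r_j)(e\cdot x_l).
\]
This is a homogeneous linear system with continuous coefficients and zero initial data. So $e\cdot p_j\equiv0$ for all $j$, which gives $e^\top\theta_1\equiv0$ and $e\cdot b_1\equiv0$. Hence $e\cdot X(1,x)=e\cdot x$ for every input $x$. At $x=e$ we get $\|X(1,e)-2e\|\ge1$.
\end{proof}

\section{Other activations}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
(a) The derivative $\sigma'$ has bounded variation and is not almost everywhere zero. So $\sigma$ is Lipschitz, and it is strictly monotone on some open interval $I$. Choose an injective affine $g$ with $g(C)\subset I^d$. The map
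\[
z=(z_1,z')=(g_1,\sigma(g_2),\dots,\sigma(g_d))
\]
is then continuous and injective on $C$.

We alternate two kinds of time interval. On the first kind, the only nonzero weights are $(\theta_3)_{1i}$ for $i\ge2$, and $(b_2)_1$. Only the first hidden coordinate $s$ moves, and it can be brought to any function $z_1+A\cdot z'+c$ of the input. On the second kind, only the first column of $\theta_1$ is nonzero. Then $v$ is frozen, and $x$ receives the increment $f\sigma(s)$ with any chosen $f\in\R^d$.

It remains to show that the functions $\sigma(z_1+A\cdot z'+c)$ span a dense subspace of the continuous functions on $z(C)$. Let a finite signed measure $\mm$ on $z(C)$ annihilate them, and let $\mm_A$ be its image under $z\mapsto-(z_1+A\cdot z')$. Then $\sigma*\mm_A=0$, and so $\sigma''*\mm_A=0$. The Fourier transform of $\sigma''$ is continuous and not identically zero. That of $\mm_A$ therefore vanishes on an interval, and it vanishes identically because it is entire. Thus the Fourier transform of $\mm$ vanishes on every line $\R(1,A)$. The union of these lines is dense in $\R^d$, so $\mm=0$. Density follows from the Hahn--Banach theorem.

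(b) Take $g$ and weights $\theta^*$ from (a), with error $\varepsilon/3$. Write $X^\theta$ for the time-one output with weights $\theta$, and let $E=\frac12\int_0^1\|\theta^*\|^2\ud t$. By Gr\"onwall's inequality, the maps $X^\theta$ with $\frac12\int_0^1\|\theta\|^2\ud t\le E$ have a common Lipschitz constant $L_0\ge1$. Choose an $\varepsilon/(6L_0)$-net $\tilde x_1,\dots,\tilde x_K$ of $C$, put $\gamma=9(E+1)/\varepsilon^2$, and minimize
\[
\mathcal E(\theta)=\frac12\int_0^1\|\theta\|^2\ud t+\gamma\sum_{j=1}^K\|X^\theta(\tilde x_j)-X^{\theta^*}(\tilde x_j)\|^2
\]
over $\theta\in L^2$.

A minimizer exists. Indeed, a minimizing sequence is bounded in $L^2$, and its $K$ trajectories are uniformly bounded and equicontinuous. Along a subsequence, the weights converge weakly and the trajectories uniformly. Equation \eqref{eq:updown} is linear in the weights and so passes to the limit. The $L^2$ norm is weakly lower semicontinuous.

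A minimizer $\theta$ satisfies $\mathcal E(\theta)\le\mathcal E(\theta^*)=E$. Hence $X^\theta$ is $L_0$-Lipschitz and lies within $\varepsilon/3$ of $X^{\theta^*}$ on the net. It lies within $2\varepsilon/3$ of $X^{\theta^*}$ on $C$, and so within $\varepsilon$ of $F$.

Finally, let $(x_j,v_j)$ be the trajectory with input $\tilde x_j$. Let $(p_j,r_j)$ solve the momentum equations in \eqref{eq:ham} backward from
\[
p_j(1)=-2\gamma\big(X^\theta(\tilde x_j)-X^{\theta^*}(\tilde x_j)\big),\qquad r_j(1)=0 .
\]
Since $\sigma$ is $C^1$, the adjoint formula shows that the $L^2$ gradient of $\mathcal E$ is the difference between the left and right sides of \eqref{eq:weights}. It vanishes at the minimizer, so these $K$ particles solve \eqref{eq:ham}--\eqref{eq:weights}. This system is locally Lipschitz by the assumption on $\sigma'$, so the initial conditions determine its solution uniquely.
\end{proof}

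\end{document}
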